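# Certifying artificial intelligence surrogates from untreated data under reversible hidden dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a clinical outcome by an artificial intelligence (AI) prediction is usually justified by surrogacy and comparability, two assumptions regarded as untestable when treated outcomes are missing. We show that **untreated** data can certify the replacement in a nonparametric class of models. We assume that health follows a hidden Markov process in detailed balance, possibly with death, and that treatment and selection only change the distribution over naturally occurring hidden states. Given untreated follow-up twice as long as the prediction horizon, we construct a **reflected loss** that measures exactly how far the expected AI score is from the hidden risk.

Three results follow. The usual before-and-after estimator is unbiased for every such treatment and selection rule if and only if two observable moments vanish. The treatment effect is identified for all of them if and only if the reflected loss can be made arbitrarily small, which can happen when surrogacy and comparability both fail. Under a bound $\kappa\ge2$ on the shift in the hidden state, a penalized reflected loss determines the minimax error of label-free estimation, up to factors depending only on $\kappa$. We also give finite-sample confidence intervals. Detailed balance excludes hidden irreversible progression. We bound the cost of departures from it and show that it cannot simply be dropped.

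## 1 Introduction

The outcomes that matter most to patients can take years to observe. An AI model can often predict them from a measurement that takes minutes, such as an electrocardiogram (ECG). Dean et al. (2026) propose to train such a model on untreated patients and to compare its predictions before and after a treatment. The design needs no control group and no treated outcomes.

A good predictor can nevertheless be a bad surrogate (Fleming and DeMets, 1996). The treatment may change an aspect of health that the ECG misses, which violates *surrogacy*. Physicians may select patients on such an aspect, which violates *comparability*. Dean et al. classify both assumptions as untestable and conclude that the resulting bias cannot be quantified without labels. They also note that surrogacy differs from predictive accuracy. This leaves a basic question. Is there a quantity, computable before anyone is treated, that says whether an AI model is a valid surrogate, and that could be minimized to make it one?

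We give such a quantity when the hidden dynamics of health are reversible. To learn how much risk an ECG misses, one would like to run the same patient's future twice from the same hidden state. Errors shared by the two runs would reveal risk that was present but unseen. In a reversible process, the patient's past, read backward, is a second run. Errors that look backward and errors that look forward can therefore be paired within one untreated record.

For survival, the simplest case reads as follows. Let $\mu_T(X)$ be the probability of surviving $T$ years given the measurement $X$. Under our assumptions, the variance of true $T$-year risk that the measurement misses is exactly

$$\Pr(\text{survive }2T\text{ years})-\mathbb E[\mu_T(X)^2].$$

If this is zero, no treatment or selection rule in our model can bias the surrogate at that horizon.

We develop this idea for before-and-after studies without labels. It yields the worst-case bias of any score (Proposition 1) and shows that a testable Markov condition implies the mean forms of both untestable assumptions (Proposition 2). It also decides whether the effect is identified by any method (Proposition 3) and determines the best attainable error at every sample size (Proposition 4). Propositions 5 and 6 concern inference, and Proposition 7 treats irreversible dynamics. We impose no parametric form, bound on the hidden dimension, mixing rate or completeness condition.

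## 2 Problem Setup

### 2.1 Mathematical Notation

Superscripts denote time, which may be discrete or continuous. A patient has a hidden state $Z^t$ in a standard Borel space $\mathcal Z$, or is dead, written $Z^t=\dagger$. The measurement is $X^t=\xi(Z^t)\in\mathcal X\cup\{\dagger\}$, and it equals $\dagger$ exactly at death. The outcome is $Y^t=y(Z^t)\in[0,1]$, with $y(\dagger)=0$. Measurement noise is counted as part of the state. Survival corresponds to $y\equiv1$ on $\mathcal Z$.

The dataset $\mathcal D_{train}$ holds $N$ independent untreated trajectories $(X^t,Y^t)$, all alive at time $0$. Let $\pi$ be the law of $Z^0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

An independent dataset $\mathcal D_{obs}$ holds $n$ i.i.d. pairs $(X_i^{t^{pre}},X_i^{t^{post}})$ from treated patients, with no outcomes. The target is the average treatment effect in this population,

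$$\mathrm{ATT}=\mathbb E\big[Y^{t^{end}}(1)-Y^{t^{end}}(0)\big].$$

The decision to treat is made at time $t^{dec}$, and the treatment stops acting directly at time $t^{off}$, where

$$t^{dec}\le t^{pre}<t^{off}\le t^{post}<t^{end}.$$

The before side ($a=0$) and the after side ($a=1$) each have a lag $s_a$ and a horizon $T_a$:

$$s_0=t^{pre}-t^{dec},\quad T_0=t^{end}-t^{dec},\qquad s_1=t^{post}-t^{off},\quad T_1=t^{end}-t^{off}.$$

Zero lags allow the first ECG to influence the decision and the treatment to act until the second ECG. We assume that training trajectories are recorded at the finitely many times used below. The last of these is $2T_0$.

### 2.2 Before-and-after Scores and the Reflected Loss

A *score* is a bounded measurable function $h$ on $\mathcal X\cup\{\dagger\}$. A patient who dies by $t^{off}$ is recorded as $X^{t^{post}}=\varnothing$ and always receives $h(\varnothing)=0$. Two scores define the estimator

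$$\widehat{\mathrm{ATT}}(h_0,h_1)=\frac1n\sum_{i=1}^n\big[h_1(X_i^{t^{post}})-h_0(X_i^{t^{pre}})\big].$$

Let $\mu_T(x)=\mathbb E[Y^T\mid X^0=x]$, with $\mu_T(\dagger)=0$. The estimator of Dean et al. with a perfect model uses $h_a=\mu_{T_a-s_a}$. We call it the *plug-in estimator*.

For a lag $s$ and a horizon $T$, define the hidden risk and the expected score by

$$m_T(z)=\mathbb E[Y^T\mid Z^0=z],\qquad K_sh(z)=\mathbb E[h(X^s)\mid Z^0=z].$$

Neither is observable. What we can observe is the residual of a forecast begun at time $t$,

$$R^t=\mathbf 1\{X^t\ne\dagger\}\,\big(Y^{t+T}-h(X^{t+s})\big).$$

With $c=h(\dagger)$, the **reflected loss** is

$$\ell(h)=Y^0R^T-\big(h(X^0)-c\big)R^s-cR^0,\qquad L(h)=\mathbb E[\ell(h)].\tag{1}$$

It is computed from a single untreated trajectory. We write $L_a$ when $(s,T)=(s_a,T_a)$.

## 3 Causal Identification with the Reflected Loss

**Proposition 1** (Reflection identity). Under Assumptions H1 and H2 below, every score $h$ satisfies

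$$L(h)=\|r\|^2,\qquad\text{where } r=m_T-K_sh.\tag{2}$$

Moreover, $C=L(h)-(\mathbb ER^0)^2$ is the smallest constant such that

$$\big(\langle v,r\rangle-\mathbb ER^0\big)^2\le C\,\|v-1\|^2$$

for every probability density $v\in L^2(\pi)$. If H3 and H4 also hold, then

$$\big|\mathrm{ATT}-\mathbb E\,\widehat{\mathrm{ATT}}(h_0,h_1)\big|\le\kappa\Big(\sqrt{L_0(h_0)}+\sqrt{L_1(h_1)}\Big).\tag{3}$$

Here $\langle v,r\rangle$ is the mean error of the score in a cohort whose hidden state has density $v$, and $\|v-1\|^2$ is that cohort's $\chi^2$ divergence from $\pi$. Untreated data therefore identify the worst-case bias per unit of hidden shift. Proofs for this section are in Appendix B.

### Assumptions on Training Data

**Assumption H1** (Hidden Markov Dynamics). Without treatment, $Z^t$ is a time-homogeneous Markov process in which $\dagger$ is absorbing.

We write $P_t$ for its transition kernels restricted to $\mathcal Z$, and call $(\pi,P,\xi,y)$ the *natural history*. All of it is unknown. The measurements need not be Markov.

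**Assumption H2** (Detailed Balance). For every $t$, the measure $\pi(dz)P_t(z,dz')$ on $\mathcal Z\times\mathcal Z$ is symmetric.

This holds for fixed traits with any distribution, for stationary birth–death chains and for stationary diffusions on an interval. It is preserved by taking independent products, mixing over traits and adding fresh measurement noise. It thus covers the usual longitudinal model with a constant mean, a random intercept, an Ornstein–Uhlenbeck term and measurement error (Diggle, 1988), observed through any nonlinear map. In continuous time it is also preserved by adding a state-dependent death rate. Appendix D extends it to cohorts that drift visibly toward severe disease.

H2 is our main restriction. It excludes hidden damage that accumulates irreversibly. It has testable implications, such as $L(h)\ge0$ for all $h$, but data cannot confirm it (Section 5).

### Assumptions on Treatment and Selection

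**Assumption H3** (Action Through the State). In $\mathcal D_{obs}$, the untreated trajectory $Z^t(0)$ follows the dynamics of H1 from $t^{dec}$ onward, and the treated trajectory $Z^t(1)$ follows them from $t^{off}$ onward. We have $Y^t(a)=y(Z^t(a))$ and $X^{t^{pre}}=\xi(Z^{t^{pre}}(0))$. For patients alive at $t^{off}$, we have $X^{t^{post}}=\xi(Z^{t^{post}}(1))$. Patients are alive at $t^{dec}$, and $P_{s_0}1=1$, which is automatic if $s_0=0$.

**Assumption H4** (Hidden Positivity). The laws of $Z^{t^{dec}}(0)$ and $Z^{t^{off}}(1)$, restricted to $\mathcal Z$, have densities $v_0$ and $v_1$ with respect to $\pi$, and $\|v_0\|,\|v_1\|\le\kappa$.

A *scenario* is any joint law of the two trajectories that satisfies H3 and H4. Selection may depend on hidden health, and treatment may act through mechanisms that never appear in $X$. The restriction is that treatment creates no state absent from nature and leaves the subsequent dynamics unchanged. In every scenario,

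$$\mathrm{ATT}=\langle v_1,m_{T_1}\rangle-\langle v_0,m_{T_0}\rangle,\qquad \mathbb E\,\widehat{\mathrm{ATT}}(h_0,h_1)=\langle v_1,K_{s_1}h_1\rangle-\langle v_0,K_{s_0}h_0\rangle.\tag{4}$$

### Testing Surrogacy and Comparability

Define the *surrogacy gap* $G_T=\|m_T-\mu_T\circ\xi\|^2$. It is the variance of hidden risk that the measurement leaves unexplained.

**Proposition 2** (Surrogacy from untreated data). Under H1 and H2,

$$G_T=\mathbb E\big[Y^0\{Y^{2T}-\mu_T(X^T)\}\big]=\mathbb E[Y^0Y^{2T}]-\mathbb E[\mu_T(X^0)^2].\tag{5}$$

For $s_0=s_1=0$ and any $\kappa>1$, the following are equivalent.

1. $G_{T_0}=G_{T_1}=0$.
2. In every scenario, comparability and surrogacy hold in mean:
$$\mathbb E[Y^{t^{end}}(0)\mid X^{t^{pre}}]=\mu_{T_0}(X^{t^{pre}}),\qquad\mathbb E[Y^{t^{end}}(1)\mid X^{t^{post}}]=\mu_{T_1}(X^{t^{post}}).$$
3. The plug-in estimator is unbiased in every scenario.

All three hold if the untreated data satisfy

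$$\mathbb E[Y^{2T}\mid X^T,X^0,Y^0]=\mu_T(X^T)\qquad\text{for }T\in\{T_0,T_1\}.\tag{6}$$

Dean et al. take the regression to depend only on the time gap. With that convention, (6) follows from their testable Markov sufficiency assumption, provided the earlier record includes the earlier outcome. For survival the proviso is automatic. Under H1–H4, their testable assumption therefore implies the mean forms of their two untestable ones.

A positive gap shows that some scenario biases the surrogate. It does not show that a particular drug does.

### Identification without Surrogacy

When the plug-in estimator fails, another score may succeed. Let $F_a=\inf_hL_a(h)$, with the infimum over all scores.

**Proposition 3** (Criterion for identification). Assume H1–H4.

(a) If $F_0=F_1=0$, then any scores with $L_a(h_{a,k})\to0$ satisfy

$$\mathrm{ATT}=\lim_{k\to\infty}\mathbb E\big[h_{1,k}(X^{t^{post}})-h_{0,k}(X^{t^{pre}})\big].$$

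In general, two models that satisfy H1–H4 and give the same law to both datasets have ATTs within $2\kappa(\sqrt{F_0}+\sqrt{F_1})$ of each other.

(b) If $\kappa\ge2$, there are two scenarios with the same law of $\mathcal D_{obs}$ whose ATTs differ by at least $\frac23\max_a\sqrt{F_a}$.

For $\kappa\ge2$, the ATT is thus identified in every scenario if and only if $F_0=F_1=0$. This condition is itself determined by the untreated data, and the identifying formula does not involve $\kappa$.

## 4 Estimation and Inference of Treatment Effects

A score with small reflected loss may have large variance. Its worst-case second moment can also be bounded by reflection. Define

$$q(h)=\big(h(X^0)^2-c^2\big)\mathbf 1\{X^s\ne\dagger\}\,h(X^{2s})^2+c^2h(X^s)^2.$$

Let $W_a(h)=\mathbb E[q(h)]$ at lag $s_a$. Appendix B shows that $W_a(h)=\|K_{s_a}(h^2)\|^2$. Put

$$J_a(h)=L_a(h)+\frac{\sqrt{W_a(h)}}n,\qquad\rho_n=\inf_hJ_0(h)+\inf_hJ_1(h).$$

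The number $\rho_n$ depends only on the observable law of an untreated trajectory. We compare it with the minimax risk for a fixed natural history,

$$\mathcal R_n=\inf_{\hat\theta}\ \sup_{\text{scenarios}}\ \mathbb E\big[(\hat\theta-\mathrm{ATT})^2\big].$$

The infimum is over all estimators based on $\mathcal D_{obs}$. They may be nonlinear or randomized, and they may know the entire natural history.

**Proposition 4** (Untreated data determine the minimax risk). For every natural history satisfying H1 and H2, every design with $P_{s_0}1=1$, every $\kappa\ge2$ and every $n\ge1$,

$$\frac{\rho_n}{700}\ \le\ \mathcal R_n\ \le\ 2\kappa^2\rho_n.$$

For the upper bound, $\widehat{\mathrm{ATT}}(h_0,h_1)$ has mean squared error at most $2\kappa^2\{J_0(h_0)+J_1(h_1)\}$ in every scenario.

Proofs for this section are in Appendix C. The result holds separately for each disease and each measurement, whether the risk decays like $1/n$, decays slowly, or stays positive. A before-and-after contrast of scores that minimize $J_a$ is optimal among all label-free methods, up to a factor depending only on $\kappa$. Full knowledge of the hidden process would improve the error by at most that factor.

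We next learn the scores. Let $\mathcal H$ be a finite class of scores bounded by $M\ge1$, chosen independently of both datasets. It might consist of a few pretrained models, or of a network with finite-precision weights. Let $\hat L_a$ and $\hat W_a$ be the averages of $\ell$ and $q$ over $\mathcal D_{train}$. For $\alpha\in(0,1)$, set

$$\epsilon=\sqrt{\frac{2\log(16|\mathcal H|/\alpha)}N},\qquad\bar L_a=(\hat L_a+8M^2\epsilon)_+,\qquad\bar W_a=(\hat W_a+2M^4\epsilon)_+.$$

Choose $\hat h_a\in\mathcal H$ to minimize $\bar J_a=\bar L_a+\bar W_a^{1/2}/n$.

**Proposition 5** (Inference without labels). Under H1–H4, the interval $\widehat{\mathrm{ATT}}(\hat h_0,\hat h_1)\pm\hat w$, with

$$\hat w=\sum_{a=0}^1\left[\kappa\,\bar L_a(\hat h_a)^{1/2}+\left(\frac{2\kappa\,\bar W_a(\hat h_a)^{1/2}}{\alpha n}\right)^{1/2}\right],$$

covers the ATT with probability at least $1-\alpha$. Define

$$\Delta=\sum_{a=0}^1\min_{h\in\mathcal H}J_a(h)+32M^2\epsilon+\frac{4M^2\sqrt\epsilon}n.$$

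With probability at least $1-\alpha/2$ over $\mathcal D_{train}$, we have $\hat w^2\le8\kappa^2\Delta/\alpha$, and the conditional mean squared error is at most $2\kappa^2\Delta$.

Coverage does not require any score in $\mathcal H$ to be a good surrogate. A poor class gives a wide interval. If a fixed class contains a score with zero reflected loss on each side, the width is $O(n^{-1/2}+N^{-1/4})$ on the event above. The second term cannot be improved in general.

**Proposition 6** (The cost of certification). Consider continuous time, $s_0=s_1=0$ and $\kappa\ge\sqrt2$. Suppose that $n_L\ge0$ treated outcomes are also observed. There is a survival model with $G_{T_0}=G_{T_1}=0$ in which every interval that has 95% coverage throughout H1–H4 has expected length at least

$$\tfrac1{30}\big(\sqrt N+n_L\big)^{-1/2}.$$

Prediction-powered inference (Angelopoulos et al., 2023) with $n_L$ labels contributes a width of order $n_L^{-1/2}$. In terms of rates, $N$ untreated trajectories therefore do the work of about $\sqrt N$ treated labels in certifying a valid surrogate.

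## 5 Departures from Detailed Balance

Say that the *imbalance at lag $t$* is at most $\Lambda\ge1$ if $\pi(dz)P_t(z,dz')$ and its transpose are each at most $\Lambda$ times the other. Detailed balance is the case $\Lambda=1$.

**Proposition 7** (Sensitivity to irreversibility). Assume H1.

(a) If the imbalance at lags $s$ and $T$ is at most $\Lambda$, then

$$\|m_T-K_sh\|\le\sqrt{L(h)_+}+(\Lambda-1)\sigma,$$

where $\sigma=\mathbb E[(Y^T)^2]^{1/2}+\mathbb E[(h(X^s)-c)^2]^{1/2}$. If $s=0$, no deaths occur and $\pi$ is stationary, then $\sigma$ may be replaced by the prediction error $\mathbb E[(Y^T-h(X^0))^2]^{1/2}$.

(b) Take any discrete-time natural history without deaths that satisfies H2, and any $\Lambda\ge1$. There is another stationary natural history with the same law of $(X^t,Y^t)_{t\ge0}$, with imbalance at most $\Lambda$ at lag one, and with one-step surrogacy gap

$$G_1+\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^2\,\mathbb E\big[\mathrm{Var}(Y^1\mid Z^0)^2\big].$$

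Equation (4) does not use H2, so part (a) gives a version of the bias bound (3) for irreversible processes. Part (b) shows that an allowance of order $\Lambda-1$ is needed near $\Lambda=1$. It also shows that a model with a perfect surrogate and a noisy outcome is indistinguishable from an irreversible model with an imperfect surrogate. Some restriction on the hidden dynamics is therefore necessary.

## 6 Examples

### 6.1 The Best Predictor Can Be the Wrong Surrogate

Let $U^t\in\{\pm1\}$ be a stationary symmetric chain with $\mathbb E[U^t\mid U^0]=\lambda^tU^0$. Given the chain, draw $X^t\in\{\pm1\}$ and $Y^t\in\{0,1\}$ independently, with means $\beta U^t$ and $(1+\gamma U^t)/2$. Take $\lambda,\beta,\gamma\in(0,1)$, positive lags and no deaths. Then

$$m_T=\frac{1+\gamma\lambda^TU}2,\qquad\mu_{T-s}(x)=\frac{1+\gamma\beta\lambda^{T-s}x}2,\qquad K_s\mu_{T-s}=\frac{1+\gamma\beta^2\lambda^TU}2.$$

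By (4), the plug-in estimator has expectation $\beta^2\,\mathrm{ATT}$. At $\beta=1/2$ it recovers a quarter of the effect, however large the datasets are.

The score $h(x)=(1+\gamma\lambda^{T-s}x/\beta)/2$ predicts less accurately, but its reflected loss is zero. It gives an unbiased, root-$n$ consistent estimator even when both selection and treatment act on $U$. Minimizing (1) finds this score without knowledge of $U$ or $\beta$.

### 6.2 A Small Gain in Accuracy Can Conceal a Large Bias

Let $U\in\{\pm1\}$ be a uniform fixed trait that $X$ does not record. Given $U$, let the outcomes be independent Bernoulli variables with mean $1/2+\delta U$. A treatment that sets $U=1$ in an unselected cohort has effect $\delta$, and the plug-in estimator misses all of it. The gap is $G_T=\delta^2$.

Adding an earlier outcome to the prediction lowers its mean squared error by only $4\delta^4$. A bias of five percentage points thus corresponds to a gain of $0.000025$. Finding that earlier records add little accuracy is weak evidence for surrogacy. Equation (5) reports the violation on the scale of the squared bias.

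## 7 Discussion

Under H1–H4, the validity of an AI surrogate across treatments is a measurable property of the natural history. The reflected loss can audit a pretrained model, train a better one, or show that no label-free method based on the given measurement works for all treatments.

These results complement those of Dean et al. (2026) and Athey et al. (2025), whose identification theorems assume surrogacy and comparability. Our assumptions and theirs are not nested. We allow the measurement to be arbitrarily poor and restrict the hidden dynamics instead. Appendix A discusses related work in more detail.

Several limitations remain. Detailed balance is most plausible for stable or relapsing conditions. It may well fail for heart failure over fifteen years, and we do not claim that it holds in the application of Dean et al. Hidden positivity fails for a toxicity with no natural counterpart. The bound $\kappa$ is unnecessary for the identifying formulas, but it must be supplied for confidence intervals. Finally, we require untreated follow-up of twice the horizon, do not treat censoring, and have not evaluated the method on patient data.

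## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*, 382, 669–674.

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*.

Bibaut, A., Kallus, N., and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Burke, C. J., and Rosenblatt, M. (1958). A Markovian function of a Markov chain. *Annals of Mathematical Statistics*, 29, 1112–1122.

Chabé-Ferret, S. (2015). Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. *Journal of Econometrics*, 185, 110–123.

Chen, Z. (2026). When do surrogate metrics work? A finite-sample comparison under realistic failure modes. arXiv:2609.30528.

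Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A., and Syrgkanis, V. (2021). Long story short: Omitted variable bias in causal machine learning. arXiv:2112.13398.

Dean, F., Neufeld, A., Barrios, J., Tison, G. H., and Alaa, A. (2026). Artificial intelligence surrogates for treatment effect estimation with before-and-after data. arXiv:2609.27180.

Diggle, P. J. (1988). An approach to the analysis of repeated measurements. *Biometrics*, 44, 959–971.

Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 633–667.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 42–47.

Fleming, T. R., and DeMets, D. L. (1996). Surrogate end points in clinical trials: Are we being misled? *Annals of Internal Medicine*, 125, 605–613.

Hung, T.-C., and Chen, Y.-C. (2026). The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712.

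Imbens, G., Kallus, N., Mao, X., and Wang, Y. (2025). Long-term causal inference under persistent confounding via data combination. *Journal of the Royal Statistical Society, Series B*, 87.

Johnson, D. D., Tarlow, D., Duvenaud, D., and Maddison, C. J. (2024). Experts don't cheat: Learning what you don't know by predicting pairs. *International Conference on Machine Learning*.

Juditsky, A., and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2278–2300.

Lal, A., Imbens, G., and Hull, P. (2026). Long-term causal inference with many noisy proxies. arXiv:2601.06359.

Liu, J. S., Wong, W. H., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81, 27–40.

Osterwalder, K., and Schrader, R. (1973). Axioms for Euclidean Green's functions. *Communications in Mathematical Physics*, 31, 83–112.

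Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine*, 8, 431–440.

Reich, O. (2026). Prediction decomposition for causal analysis. arXiv:2604.11168.

Vaupel, J. W., Manton, K. G., and Stallard, E. (1979). The impact of heterogeneity in individual frailty on the dynamics of mortality. *Demography*, 16, 439–454.

## Appendix A. Connection to Surrogate Validation, Proxy Methods and Reversible Processes

**Surrogate validation.** Checking the criteria of Prentice (1989) requires treated outcomes, as does the specification test of Chen (2026). The closest work in aim is Reich (2026), who uses untreated panels to measure within-person predictive accuracy in a linear decomposition. The link from that quantity to treatment effects is a conjecture or an added assumption. Equation (2) is an identity within our model.

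**Sensitivity analysis.** Chernozhukov et al. (2021) bound omitted variable bias by the product of two unidentified factors, one for the outcome and one for selection. Our bound (3) is the same use of the Cauchy–Schwarz inequality. The new point is that the outcome factor is identified. When it vanishes, the other factor no longer matters.

**Proxy methods.** A score with $K_sh=m_T$ is a bridge function, as in proximal approaches to long-term effects (Imbens et al., 2025; Hung and Chen, 2026). Those approaches rely on the existence of bridges and on completeness conditions. Lal et al. (2026) study a linear model with many noisy proxies. We assume neither a bridge nor completeness, and we identify the distance from having a bridge.

**Paired residuals.** Multiplying two conditionally independent residuals to estimate a squared conditional mean is a known device. Bibaut et al. (2024) obtain pairs from folds of many past experiments, and Johnson et al. (2024) obtain them from repeated labels. We obtain them from one untreated record.

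**Reversibility.** The identity $\|P_tf\|^2=\langle f,P_{2t}f\rangle$ is classical (see Liu et al., 1994) and is an instance of reflection positivity (Osterwalder and Schrader, 1973). Burke and Rosenblatt (1958) proved that a function of a finite stationary reversible chain is Markov only if the chain is lumpable. That is the qualitative ancestor of the last claim of Proposition 2. Time symmetry also underlies symmetric difference-in-differences (Chabé-Ferret, 2015). The survival case of (5) measures the selection of robust survivors familiar from frailty models (Vaupel et al., 1979).

**Minimax theory.** The duality between linear estimators and two-point lower bounds is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). We prove the version we need. Proposition 4 adds that the resulting risk is determined by observable moments, although the statistical experiment itself is hidden.

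## Appendix B. Identification Proofs

For bounded $f$ on $\mathcal Z$, we have $P_tf(z)=\mathbb E[f(Z^t)\mathbf 1\{Z^t\ne\dagger\}\mid Z^0=z]$. Assumption H2 says that $\langle P_tf,g\rangle=\langle f,P_tg\rangle$ for all bounded $f$ and $g$. Put $h^\circ=h\circ\xi-c$ on $\mathcal Z$. Then $m_T=P_Ty$ and $K_sh=c+P_sh^\circ$, so

$$r=P_Ty-P_sh^\circ-c.$$

Equation (4) follows by conditioning on the state at $t^{dec}$ or $t^{off}$. Patients who are dead at $t^{off}$ contribute zero to both the treated outcome and the after score.

**Proof of Proposition 1.** By the Markov property,

$$\mathbb E[R^t\mid Z^{t'},\,t'\le t]=r(Z^t)\mathbf 1\{Z^t\ne\dagger\}.$$

Hence, using only H1,

$$L(h)=\langle y,P_Tr\rangle-\langle h^\circ,P_sr\rangle-c\langle1,r\rangle.\tag{7}$$

By H2, the right side equals $\langle P_Ty-P_sh^\circ-c,\,r\rangle=\|r\|^2$. This proves (2). The same calculation with $y=0$ and with $h^2$ in place of $h$ gives

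$$\mathbb E[q(h)]=\|K_s(h^2)\|^2.\tag{8}$$

Let $\bar r=\langle1,r\rangle=\mathbb ER^0$. For a probability density $v$,

$$\langle v,r\rangle-\bar r=\langle v-1,\,r-\bar r\rangle.$$

Cauchy–Schwarz gives the stated inequality with $C=\|r-\bar r\|^2=L(h)-\bar r^2$. Since $r$ is bounded, $v=1+\eta(r-\bar r)$ is a density for small $\eta>0$, and it gives equality.

Finally, (4) shows that the bias is $\langle v_1,r_1\rangle-\langle v_0,r_0\rangle$, where $r_a=m_{T_a}-K_{s_a}h_a$. Cauchy–Schwarz and H4 give (3). $\square$

**Proof of Proposition 2.** Take $s=0$ and $h=\mu_T$. The residual $r=m_T-\mu_T\circ\xi$ is orthogonal to every bounded function of $\xi$. Only the first term of (7) remains, which gives the first formula in (5). For the second, orthogonality gives $G_T=\|m_T\|^2-\|\mu_T\circ\xi\|^2$, and H2 gives $\|m_T\|^2=\langle y,P_{2T}y\rangle$.

Suppose statement 1 holds. Then $m_{T_a}=\mu_{T_a}\circ\xi$ almost surely under $\pi$, and hence under $v_a\pi$. The conditional mean of $Y^{t^{end}}(a)$ given the state at the corresponding measurement is therefore $\mu_{T_a}$ of that measurement. At death both are zero. The tower property gives statement 2, and taking expectations gives statement 3.

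Suppose statement 3 holds, and fix $a$. The residuals $r_0$ and $r_1$ are bounded and have $\pi$-mean zero. Take $v_a=1+\eta r_a$ and $v_{1-a}=1$, with the two trajectories independent. For small $\eta>0$ this is a scenario, because $\kappa>1$. Its bias is $\pm\eta G_{T_a}$, so $G_{T_a}=0$.

Under (6), conditioning on $(X^T,X^0,Y^0)$ shows that the first expectation in (5) vanishes. $\square$

**Proof of Proposition 3.** (a) The limit formula follows from (3). Two models with the same observable laws share $L_0$, $L_1$ and $\mathbb E\,\widehat{\mathrm{ATT}}(h_0,h_1)$. Apply (3) to each model and take the infimum over scores.

(b) Fix $a$ with $F_a>0$; if there is none, the claim is trivial. Write $m=m_{T_a}$ and $K=K_{s_a}$. Project $m$ onto the closure of $\{Kh\}$ in $L^2(\pi)$, and let $w$ be the residual divided by its norm. By (2),

$$\|w\|=1,\qquad\langle w,m\rangle=\sqrt{F_a},\qquad\langle w,Kh\rangle=0\ \text{ for every score }h.$$

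Taking $h\equiv1$ on $\mathcal X\cup\{\dagger\}$ gives $\langle w,1\rangle=0$. Therefore

$$v_\pm=\frac{2+|w|\pm w}{2+\langle1,|w|\rangle}$$

are probability densities of norm at most $2$. Use them on side $a$. Use density $1$ on the other side, with the trajectories independent.

Since $\langle v_+-v_-,Kh\rangle=0$ for all $h$, the two scenarios have the same observed law. Their ATTs differ by

$$\frac{2\sqrt{F_a}}{2+\langle1,|w|\rangle}\ge\frac23\sqrt{F_a}.\qquad\square$$

**Proof of Proposition 7.** (a) Let $S_t(dz,dz')=\pi(dz)P_t(z,dz')$, and let $S_t^\top$ be its transpose. For $t\in\{s,T\}$, the imbalance bound gives $|S_t-S_t^\top|\le(\Lambda-1)S_t$. By (7),

$$\|r\|^2-L(h)=\int r(z)y(z')\,d(S_T-S_T^\top)-\int r(z)h^\circ(z')\,d(S_s-S_s^\top).$$

By Cauchy–Schwarz, the right side is at most $(\Lambda-1)\sigma\|r\|$. For $x,b\ge0$, the inequality $x^2\le L+bx$ implies $x\le\sqrt{L_+}+b$. This proves the first claim.

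If $s=0$, the second integral vanishes. If in addition $\pi$ is stationary and no deaths occur, then $S_T$ and $S_T^\top$ have the same first marginal. We may then replace $y(z')$ by $y(z')-h(\xi(z))$ in the first integral. The same argument gives the second claim.

(b) Put $\theta=(\Lambda-1)/(\Lambda+1)$. Enlarge the state to $(z,b)$, where $b\in\{\pm1\}$ is unobserved and initially uniform and independent of $z$. From $(z,b)$, draw $z'$ from

$$\big\{1+\theta b\,(y(z')-m_1(z))\big\}P_1(z,dz'),$$

and draw a fresh uniform $b'$. The factor in braces has mean one under $P_1(z,\cdot)$ and lies in $[1-\theta,1+\theta]$. This is therefore a transition kernel, and its imbalance is at most $(1+\theta)/(1-\theta)=\Lambda$.

The bit $b^t$ is uniform and independent of $(Z^0,\dots,Z^t)$. Averaging over it shows that $Z^t$ keeps its original law and that the enlarged chain is stationary. The new hidden risk is

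$$m_1(z)+\theta b\,\mathrm{Var}(Y^1\mid Z^0=z).$$

The added term is orthogonal to every function of $z$, which gives the stated gap. $\square$

## Appendix C. Inference Proofs

### C.1 Proof of Proposition 4

*Upper bound.* The average of $h_a$ over $\mathcal D_{obs}$ estimates $\langle v_a,m_{T_a}\rangle$. By (2), its squared bias is at most $\kappa^2L_a(h_a)$. By (8), its variance is at most

$$\frac{\langle v_a,K_{s_a}(h_a^2)\rangle}n\le\frac{\kappa\sqrt{W_a(h_a)}}n.\tag{9}$$

Since $\kappa\ge1$, its mean squared error is at most $\kappa^2J_a(h_a)$. The inequality $(x-x')^2\le2x^2+2x'^2$ combines the two sides, whatever their dependence.

The lower bound uses two lemmas.

**Lemma 1.** Suppose two scenarios have single-patient observed laws $Q_+$ and $Q_-$ with $\chi^2(Q_+\|Q_-)\le2/n$. Then their ATTs differ by at most $(1+e)\sqrt{\mathcal R_n}$.

*Proof.* The likelihood ratio for $n$ patients has second moment at most $(1+2/n)^n\le e^2$. Let $\theta_\pm$ be the two ATTs. For any estimator, Cauchy–Schwarz gives

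$$\begin{aligned}|\theta_+-\theta_-|&\le\mathbb E_+|\hat\theta-\theta_+|+\mathbb E_+|\hat\theta-\theta_-|\\&\le\mathbb E_+[(\hat\theta-\theta_+)^2]^{1/2}+e\,\mathbb E_-[(\hat\theta-\theta_-)^2]^{1/2}.\end{aligned}$$

Bound both mean squared errors by the worst case and take the infimum over estimators. $\square$

Fix a side $a$. Write $m=m_{T_a}$, $K=K_{s_a}$ and $j_a=\inf_hJ_a(h)$.

**Lemma 2.** There are $u,w\in L^2(\pi)$ with $u\ge0$, $\|u\|\le1$ and $\|w\|\le1$ such that

$$\langle w,m\rangle=\sqrt{j_a},\qquad\langle w,Kh\rangle^2\le\frac{\langle u,K(h^2)\rangle}n\ \text{ for every score }h.$$

*Proof.* If $j_a=0$, take $u=w=0$. Otherwise let $\mathcal U=\{u\ge0:\|u\|\le1\}$ and

$$\Phi(u,h)=\|m-Kh\|^2+\langle u,K(h^2)\rangle/n.$$

Since $K(h^2)\ge0$, equations (2) and (8) give $\max_{u\in\mathcal U}\Phi(u,h)=J_a(h)$.

We use the following minimax theorem of Fan (1953). Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $h$ range over a convex set. If a real function $\Phi$ is concave and upper semicontinuous in $u$ and convex in $h$, then $\max_u\inf_h\Phi=\inf_h\max_u\Phi$.

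Our set $\mathcal U$ is convex and weakly compact. Our function $\Phi$ is affine and weakly continuous in $u$, and convex in $h$. Hence some $u\in\mathcal U$ satisfies $\inf_h\Phi(u,h)=j_a$.

Define a finite measure on $\mathcal X\cup\{\dagger\}$ by $Q(A)=\langle u,K\mathbf 1_A\rangle/n$. In the Hilbert space $L^2(\pi)\oplus L^2(Q)$, the number $\Phi(u,h)$ is the squared distance from $(m,0)$ to $(Kh,h)$. Let $(f,g)$ be the residual after projecting $(m,0)$ onto the closure of the subspace $\{(Kh,h)\}$. Then

$$\|f\|^2+\int g^2\,dQ=j_a,\qquad\langle f,m\rangle=j_a,\qquad\langle f,Kh\rangle=-\int gh\,dQ.$$

Set $w=f/\sqrt{j_a}$. The first two identities give $\|w\|\le1$ and $\langle w,m\rangle=\sqrt{j_a}$. The third gives $\langle w,Kh\rangle^2\le\int h^2\,dQ$ by Cauchy–Schwarz. $\square$

*Lower bound.* Take $u$ and $w$ from Lemma 2, and put $\bar w=\langle w,1\rangle$ and $\bar m_a=\langle1,m\rangle$. The choice $h\equiv1$ gives $\bar w^2\le1/n$. The centered function $w'=w-\bar w$ has $\|w'\|\le1$ and satisfies

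$$\langle w',m\rangle\ge\sqrt{j_a}-\frac{\bar m_a}{\sqrt n}.\tag{10}$$

Since $\langle1,Kh\rangle^2\le\langle1,K(h^2)\rangle$, it also satisfies

$$\langle w',Kh\rangle^2\le2\langle w,Kh\rangle^2+2\bar w^2\langle1,Kh\rangle^2\le\frac2n\langle1+u,K(h^2)\rangle.\tag{11}$$

Define

$$v_\pm=\frac{4+u+|w'|\pm w'}k,\qquad k=\langle1,\,4+u+|w'|\rangle\in[4,6].$$

These are probability densities with $\|v_\pm\|\le7/4$ and $v_-\ge(1+u)/k$. Use them on side $a$. Use density $1$ on the other side, with the trajectories independent. By (11),

$$\langle v_+-v_-,Kh\rangle^2\le\frac8{k^2n}\langle1+u,K(h^2)\rangle\le\frac2n\langle v_-,K(h^2)\rangle.$$

So the laws $Q_\pm$ of the side-$a$ measurement satisfy

$$\Big(\int h\,d(Q_+-Q_-)\Big)^2\le\frac2n\int h^2\,dQ_-$$

for all bounded $h$. By the Riesz representation theorem, $Q_+\ll Q_-$ and $\chi^2(Q_+\|Q_-)\le2/n$. Appending the independent measurement from the other side does not change this divergence.

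The two ATTs differ by $2|\langle w',m\rangle|/k\ge|\langle w',m\rangle|/3$. Lemma 1 and (10) give

$$\sqrt{j_a}\le3(1+e)\sqrt{\mathcal R_n}+\frac{\bar m_a}{\sqrt n}.\tag{12}$$

It remains to bound the last term. By H2,

$$\bar m_0=\langle P_{T_0-T_1}1,\,m_{T_1}\rangle\le\bar m_1.$$

Take $v_0=1$ and independent trajectories. Compare $v_1\equiv\frac12+\frac1{2\sqrt n}$ with $v_1\equiv\frac12$, where the remaining patients die by $t^{off}$. The observed laws have $\chi^2$ divergence $1/n$, and the ATTs differ by $\bar m_1/(2\sqrt n)$. Lemma 1 gives

$$\bar m_1/\sqrt n\le2(1+e)\sqrt{\mathcal R_n}.$$

Substituting into (12) yields $j_a\le25(1+e)^2\mathcal R_n$ for both sides. Hence $\rho_n\le50(1+e)^2\mathcal R_n\le700\,\mathcal R_n$. $\square$

### C.2 Proof of Proposition 5

We have $|\ell(h)|\le(1+3M)(1+M)\le8M^2$ and $|q(h)|\le2M^4$. By Hoeffding's inequality, an average of $N$ i.i.d. variables in $[-b,b]$ misses its mean by more than $b\epsilon$ with probability at most $2e^{-N\epsilon^2/2}=\alpha/(8|\mathcal H|)$. There are $4|\mathcal H|$ such averages. So with probability at least $1-\alpha/2$, for both sides and all $h\in\mathcal H$,

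$$L_a\le\bar L_a\le L_a+16M^2\epsilon,\qquad W_a\le\bar W_a\le W_a+4M^4\epsilon.$$

Condition on training data in this event. By (3), the absolute bias is at most $\kappa\sum_a\bar L_a(\hat h_a)^{1/2}$. By (9), the standard deviation is at most $\sum_a\{\kappa\bar W_a(\hat h_a)^{1/2}/n\}^{1/2}$. Chebyshev's inequality bounds the conditional probability of noncoverage by $\alpha/2$. This proves coverage.

On the same event, the choice of $\hat h_a$ gives

$$\sum_aJ_a(\hat h_a)\le\sum_a\bar J_a(\hat h_a)\le\Delta.$$

The upper bound in C.1, which needs only $\kappa\ge1$, gives the claim about mean squared error. Applying Cauchy–Schwarz to the four terms of $\hat w$ gives $\hat w^2\le(8\kappa^2/\alpha)\sum_a\bar J_a(\hat h_a)$. $\square$

### C.3 Proof of Proposition 6

Rescale time so that $T_1=1$, and write $\tau=T_0$. Let the hidden state be a uniform fixed trait $z\in\{\pm1\}$ with death rate $1+\delta z$, where $0\le\delta\le1/4$. The outcome is survival, and $X$ records only vital status. Take $v_0=1$ and $v_1=2\cdot\mathbf 1\{z=-1\}$. Then H1–H4 hold, and both gaps vanish at $\delta=0$. The unlabeled pairs are constant.

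The effect is $\mathrm{ATT}_\delta=e^{-(1-\delta)}-e^{-\tau}\cosh(\delta\tau)$. Comparing power series gives

$$e^{-\tau}\{\cosh(\delta\tau)-1\}\le\delta^2e^{-\tau}(\cosh\tau-1)\le\delta^2/2.$$

Therefore $\mathrm{ATT}_\delta-\mathrm{ATT}_0\ge\delta/e-\delta^2/2\ge\delta/5$.

Reveal the full lifetime of every training patient and every labeled patient, which can only increase the divergence between models. Let $f_z$ be the exponential density with rate $1+\delta z$. Then

$$\int_0^\infty f_z(t)f_{z'}(t)\,e^t\,dt=1+\frac{\delta^2zz'}{1+\delta(z+z')}.$$

Averaging over $z$ and $z'$ shows that a training lifetime has $\chi^2$ divergence $2\delta^4/(1-4\delta^2)\le\frac83\delta^4$ from its law at $\delta=0$. Taking $z=z'=-1$ shows that a labeled lifetime has divergence $\delta^2/(1-2\delta)\le2\delta^2$.

Set $\delta=\frac14(\sqrt N+n_L)^{-1/2}$. The divergence of the full data is at most

$$\exp\!\big(\tfrac83N\delta^4+2n_L\delta^2\big)-1\le\exp\!\big(\tfrac1{96}+\tfrac18\big)-1<0.16.$$

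The total variation distance is at most half the square root of this, so it is below $0.2$. Under $\delta=0$, an interval with 95% coverage in both models therefore contains both effects with probability at least $0.7$. Its expected length is at least

$$0.7\,\delta/5\ \ge\ \tfrac1{30}\big(\sqrt N+n_L\big)^{-1/2}.\qquad\square$$

## Appendix D. Several Visits and Drifting Cohorts

**Several visits.** Suppose a score uses measurements at lags $0\le d_1<\dots<d_k=s$. These may include short-term outcomes. Put $c=h(\dagger,\dots,\dagger)$ and

$$h^{(j)}(x_1,\dots,x_j)=h(x_1,\dots,x_j,\dagger,\dots,\dagger)-h(x_1,\dots,x_{j-1},\dagger,\dots,\dagger).$$

Then $h=c+\sum_jh^{(j)}$, and $h^{(j)}$ vanishes when $x_j=\dagger$. Define $K$ and $R^t$ as before, using the whole vector of measurements. Replace (1) by

$$\ell(h)=Y^0R^T-\sum_{j=1}^kh^{(j)}\big(X^{d_j-d_1},X^{d_j-d_2},\dots,X^0\big)R^{d_j}-cR^0.$$

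Repeated use of H2 on product functions shows that, on survival to $d_j$, finite-dimensional distributions are invariant under $t\mapsto d_j-t$. With $r=m_T-Kh$, the Markov property then shows that the $j$th summand has expectation $\langle Kh^{(j)},r\rangle$. Hence $\mathbb E[\ell(h)]=\|r\|^2$ again. Defining $q$ as this loss with $y=0$ and $h^2$ in place of $h$ gives (8).

The proofs of Propositions 1, 3 and 4 otherwise use only that $K$ is a Markov kernel. They therefore hold for any finite visit schedule.

**Drifting cohorts.** Suppose detailed balance holds only for a reweighted entry law $\omega(\xi(z))\pi(dz)$, where $\omega>0$ and $\mathbb E[\omega(X^0)]=1$. Weighting each training trajectory by $\omega(X^0)$ produces a cohort that satisfies H2. Propositions 1–4 then hold with weighted expectations, and with H4 stated relative to the reweighted law. The regression $\mu_T$ and condition (6) are unchanged by this weighting. So (6) implies surrogacy and comparability in mean even when $\omega$ is unknown.

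As an example, let $X$ be a finite disease stage that moves between neighboring values in continuous time. The rates in both directions are positive, but they may strongly favor progression. Let a hidden fixed trait multiply all of these rates, and let the death rate depend arbitrarily on the stage and the trait. Suppose every stage occurs at entry, independently of the trait. Then the ratio of the death-free equilibrium distribution of stages to their entry distribution is such a weight $\omega$.
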